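# Adversarial Parameter Lifting for Markov Automata Takes Θ(λt/ε) Black-box Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van de Glind, Volk and Willemse bound time-bounded reachability in a parametric Markov automaton (pMA) by discretizing time and lifting the parameters to a game between the scheduler and nature. For maximal rate $\lambda$, time bound $t$ and precision $\varepsilon$, their error bound calls for about $(\lambda t)^2/(2\varepsilon)$ sweeps of value iteration. They suggest solving the lifted game in continuous time, or by uniformization, to avoid this cost.

We determine how much can be saved by methods that see the game only through sweeps, that is, evaluations of its Bellman operator. If the scheduler and nature have opposite objectives, $\lambda t$ is large and $\varepsilon$ is small, the optimal worst-case number of sweeps is $\Theta(\lambda t/\varepsilon)$. The result has two parts. I) The lower bound holds for adaptive and randomized methods, and needs only one parameter when the scheduler maximizes. II) The first-order discretization attains it: for a step $\delta\le 1/(2\lambda)$, its error is at most $0.53\,\lambda\delta$, whatever the time bound.

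## 1 Introduction

*Markov automata (MA)* [2] combine exponential delays with instantaneous nondeterministic and probabilistic choices. Van de Glind, Volk and Willemse [1] extend them with parameters and analyse time-bounded reachability in two steps. They first discretize time, replacing the exponential function by its Taylor polynomial of order $N$. They then apply *parameter lifting* [3], which lets a second player, *nature*, choose a vertex of the parameter region at every step. The resulting game is solved with one sweep of value iteration per time step.

Their experiments identify the discretization as the main cost. As future work, they propose to analyse the lifted game in continuous time or by uniformization, though they expect the latter to need many calls on the game. We ask how many such calls any method needs. The answer is that their count can be reduced by a factor of order $\lambda t$, and no further.

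*Related work.* The error bound of [1] is that of Guck et al. [4], roughly $\lambda^2t\delta/2$. Bounds of the same order are known for Euler steps in continuous-time Markov games [5] and in imprecise Markov chains [6]. The latter paper removes the dependence on $t$ at the price of an ergodicity coefficient. Without nondeterminism, a bound of order $\lambda\delta$ follows from the Poisson approximation of the binomial distribution [7]. Butkova et al. [8] prove convergence of uniformization with increasing rates. Fearnley et al. [5] obtain a better dependence on $\varepsilon$ by reading the transitions and computing switching times, which puts their higher-order methods outside our model.

Our upper bound refines the argument behind Chernoff's $\sqrt n$-lemma, which Sorin and Vigeral [9] apply to games. Related regularity estimates and couplings for nonexpansive maps appear in [10, 11]. Our lower bound uses the resisting-oracle method [12]. For general Lipschitz differential equations on a fixed interval, order $1/\varepsilon$ evaluations are known to be necessary for deterministic methods [13], and randomization need not help in general Banach spaces [14]. These results do not give the factor $\lambda t$. The difficulty here is to make small undetected changes accumulate over the whole horizon, in a system that is monotone and whose values stay in $[0,1]$.

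*Contributions.* The table gives worst-case step counts for large $\lambda t$ and small $\varepsilon$. The last row is the main result.

| Method | Steps for precision $\varepsilon$ | Source |
|---|---|---|
| Step chosen by the existing error bound | about $(\lambda t)^2/(2\varepsilon)$ | [1, 4] |
| Order $N\ge2$ or exact discretization, on MA | $\Theta((\lambda t)^{3/2}/\varepsilon)$ | Proposition 1 |
| Order $N=1$, on MA and lifted games | at most $\lceil0.53\,\lambda t/\varepsilon\rceil$ | Theorem 2 |
| Any sweep algorithm, on adversarial lifted games | $\Omega(\lambda t/\varepsilon)$ | Theorem 1 |

We also extend the $O(\lambda t/\varepsilon)$ bound to time-interval queries, which [1] leaves open. The lower bound concerns the value of the lifted game. It does not exclude faster verification of a pMA by other routes.

*Outline.* Section 2 recalls pMA and lifting. Section 3 defines sweep algorithms and states the main theorems. Sections 4 and 5 treat the lower and upper bounds, and Section 6 concludes. Two longer proofs are in the appendices.

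## 2 Preliminaries

A pMA $\mathcal M$ has finitely many states, split into *Markovian* states $MS$ and *probabilistic* states $PS$. A Markovian state $s$ has rates $R(s,s')$ with sum $\lambda(s)$. A probabilistic state is left at once through an action chosen by the scheduler, called the *player*. Each action has a successor distribution. Rates and distributions are multi-affine in parameters that range over a box $\mathcal R$, and $\lambda$ bounds all $\lambda(s)$ on $\mathcal R$.

We keep the assumptions of [1]. All valuations in $\mathcal R$ are well-defined and graph-preserving. No parameter occurs in two states of a chain of probabilistic states, or in both a rate and a distribution. We also assume that probabilistic states form no cycle, and that the initial state $s_0$ and the goal states $G$ are Markovian. Goal states are absorbing, except in Section 5.2.

Vector inequalities are entrywise, and $\|\cdot\|$ is the maximum norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $p_l(\tau)=e^{-\tau}\tau^l/l!$ and $F_l=\sum_{k\ge l}p_k$. Then
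$$F_l'=p_{l-1},\qquad p_l'(\tau)=p_l(\tau)\frac{l-\tau}{\tau},\qquad \sum_l|p_l'(\tau)|\le\tau^{-1/2},\tag{1}$$
where the inequality follows from Cauchy–Schwarz.

*Lifting.* A *decision rule* $d$ selects an action in every probabilistic state. Together with a valuation $v$, it induces a generator $Q_{d,v}$ on $MS$ and a stochastic matrix $P_{d,v}=I+Q_{d,v}/\lambda$. The *lifted operator* is
$$(Tf)(s)=\operatorname{opt}_d\ \operatorname{opt}'_{v}\ (P_{d,v}f)(s),$$
where $v$ ranges over the vertices of $\mathcal R$ and $\operatorname{opt},\operatorname{opt}'\in\{\max,\min\}$. We call the max–min and min–max games *adversarial*. The synthesis scheme of [1] uses one of them for every satisfaction relation.

The *lifted value* is $V(t)(s_0)$, where $V$ solves the Bellman equation of the continuous-time game,
$$V'=\lambda(TV-V),\qquad V(0)=1_G.\tag{2}$$
If $\mathcal R$ is a single point, this is the maximal or minimal probability of reaching $G$ within time $t$ [4].

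*Discretization.* In the model $\mathcal M^\delta_N$ of [1], a Markovian state $s$ takes a transition in one step with probability
$$\varphi_N(\lambda(s)\delta),\qquad\text{where}\quad \varphi_N(y)=1-\sum_{k=0}^N\frac{(-y)^k}{k!}.$$
The case $N=\infty$ is the exact discretization of [4]. For $N=1$ and $h=\lambda\delta\le1$, value iteration on the lifted model is
$$U_0=1_G,\qquad U_{k+1}=T_hU_k,\qquad T_h=(1-h)I+hT.\tag{3}$$

**Lemma 1.**

(a) For all $f,g$ there is a stochastic matrix $P$ with $Tf\le Pf$ and $Tg\ge Pg$. In particular, $Tf-Tg\le\max(f-g)$.

(b) Let $X,Y$ be Lipschitz curves with $X(0)\le Y(0)$, and let $\beta\ge0$. If $X'\le\lambda(TX-X)+\beta$ and $Y'\ge\lambda(TY-Y)$ almost everywhere, then $X(\tau)\le Y(\tau)+\beta\tau$.

*Proof.* For (a), choose $d$ and then $v$ separately in each row. Make each maximizing choice optimally for $f$ and each minimizing choice optimally for $g$. The matrix $P$ comes from a finite list, so it can be chosen measurably along continuous curves.

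For (b), part (a) shows that $Z=X-Y-\beta\tau$ satisfies $Z'\le\lambda(P(\tau)-I)Z$. This linear evolution preserves order, so $Z\le0$. ∎

We call $X$ (with $\beta=0$) a *subsolution* and $Y$ a *supersolution*. Comparison with constant curves gives $1_G\le V\le1$. Comparing $V$ with its time shifts then shows that $V$ is nondecreasing.

## 3 Sweep algorithms

**Definition 1 (Sweep algorithm).** A *sweep algorithm* is given $MS$, $G$, $s_0$, $\lambda$, $t$ and $\varepsilon$. In one *sweep*, it chooses any $f\in\mathbb R^{MS}$ and receives $Tf$. It may be adaptive and randomized, and all other computation is free. It is *correct* if, on every pMA, its output is within $\varepsilon$ of the lifted value with probability at least $2/3$.

This covers Euler, explicit Runge–Kutta and explicit multistep methods for (2), with any step-size control or extrapolation. It also covers the uniformization iterations of [8] applied to the lifted game, since each of their steps evaluates some $T_h$.

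**Theorem 1.** There are constants $c,\varepsilon_0,\Lambda_0>0$ such that the following holds for $\lambda t\ge\Lambda_0$ and $0<\varepsilon\le\varepsilon_0$.

1. Every correct sweep algorithm for the max–min game needs at least $c\lambda t/\varepsilon$ sweeps in the worst case, even on pMA with one parameter.
2. There is a single one-parameter pMA, with a number of states and transitions polynomial in $\lambda t/\varepsilon$, on which every such algorithm that never errs needs this many sweeps in every run.
3. The bound in item 1 also holds for the min–max game if the number of parameters is unrestricted.

**Theorem 2.** Let $\lambda\delta\le1/2$ and $t/\delta\in\mathbb N$. For each of the four lifted games,
$$\|V(t)-U_{t/\delta}\|\le0.53\,\lambda\delta .$$
Hence $\lceil0.53\,\lambda t/\varepsilon\rceil$ sweeps suffice when $\varepsilon\le1/4$.

## 4 The lower bound

We construct a pMA in which the player must keep adjusting its action as time passes, because nature profits from any mismatch. One sweep reveals only a few of the useful actions. Deleting all other actions preserves the answers but lowers the value.

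### 4.1 Construction

Let $m$ be a sufficiently large integer, $n=m^2$ and $\rho=1-1/n$. Let $K\ge n$ and $J\ge1$ be integers. The pMA $\mathcal H_0$ has one parameter $x\in[0,1]$, rate $\lambda=3$ and time bound $n$.

Its Markovian states are the pairs $(i,j)\in\{0,\dots,n\}^2$ and an absorbing state $\bot$. The initial state is $(n,n)$ and the goal is $(0,0)$. Every other pair $s=(i,j)$, and the initial one, has a single transition, of rate 3, to its own probabilistic state. We refer to the actions there as the actions of $s$.

Write $[u]$ for the point mass at $u$. Put $\nu_1=\rho[(i-1,j)]+(1-\rho)[\bot]$ if $i\ge1$, and $\nu_1=[s]$ if $i=0$. Define $\nu_2$ in the same way for the second coordinate. Every action of $s$ has a distribution
$$\tfrac13\big(\nu_1+\nu_2+[s]+w_x\big),$$
where $w_x$ has total mass zero. The *probes* are the states in
$$B=\{(i,j):\ n/4\le i\le n/2,\ \ m\le i-j\le2m\},\qquad |B|=\Theta(m^3).$$
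Outside $B$ there is one action, with $w_x=0$. A probe $s=(i,j)$ has three kinds of action.

- $\mathrm{tilt}(z)$, for $z\in\{0,1/J,\dots,1\}$, has $w_x=(2x-1)\big((1-z)(\nu_2-[s])-z(\nu_1-[s])\big)$.
- $\mathrm{sell}(u)$, for $u\in MS$, has $w_x=\frac xn\big(\frac1{32}[u]+\frac{31}{32}[\bot]-[s]\big)$.
- $\mathrm{buy}(u)$, for each probe $u=(i',j')$ with $i'>i+34m$, has $w_x=\frac xn\big([u]-\frac1{32}[s]-\frac{31}{32}[\bot]\big)$.

These define distributions. In a tilt, the coefficients of $\nu_1$, $\nu_2$ and $[s]$ stay nonnegative. For a buy action, note that $\nu_1+\nu_2$ gives mass $2/n$ to $\bot$. We enforce graph preservation in Section 4.2.

Let $D_kf(s)=\langle\nu_k,f\rangle-f(s)$, with $D_kf(\bot)=0$, and let $A=D_1+D_2$. The *loss* of an action at $f$ is $\max_{x\in\{0,1\}}(-\langle w_x,f\rangle)$, which is nonnegative. The max–min operator satisfies
$$3(Tf-f)(s)=Af(s)-L_s(f),\tag{4}$$
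where $L_s(f)$ is the least loss of an action of $s$. An action attaining it is *optimal for $f$*. The loss of $\mathrm{tilt}(z)$ is
$$|(1-z)D_2f(s)-zD_1f(s)|.\tag{5}$$

Without losses, the solution of (2) would be
$$\Phi(\tau)(i,j)=\rho^{i+j}F_i(\tau)F_j(\tau),\qquad\Phi(\tau)(\bot)=0.$$
Indeed, $\Phi'=A\Phi$ follows from (1) and, with $p_{-1}=0$,
$$D_1\Phi=\rho^{i+j}p_{i-1}F_j,\qquad D_2\Phi=\rho^{i+j}F_ip_{j-1}.\tag{6}$$

### 4.2 Deleting actions

The buy and sell actions ensure that no vector, however chosen, needs tilts at more than a thin band of probes.

**Lemma 2.** For every $f\in\mathbb R^{MS}$, one can choose an optimal action at each probe so that at most $70m^2$ of the chosen actions are tilts.

*Proof.* Let $u^+$ maximize $f$, and put $\theta=\frac1{32}f(u^+)+\frac{31}{32}f(\bot)$. At a probe with $f(s)\le\theta$, the action $\mathrm{sell}(u^+)$ has loss zero and is therefore optimal.

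If other probes exist, let $u=(i',j')$ be a probe with $f(u)>\theta$ and $i'$ maximal. At a probe $s=(i,j)$ with $i<i'-34m$, the action $\mathrm{buy}(u)$ has loss zero, because
$$f(u)>\theta\ge\tfrac1{32}f(s)+\tfrac{31}{32}f(\bot).$$
All remaining probes have $i'-34m\le i\le i'$. There are at most $(34m+1)(m+1)\le70m^2$ of them. ∎

A *restriction* is obtained by deleting actions while leaving at least one at each probe.

**Lemma 3.** There is an absolute constant $c_1>0$ with the following property. If a restriction of $\mathcal H_0$ keeps at most $70Km^2$ tilts in total, then its solution $\widetilde V$ of (2) satisfies
$$\widetilde V(t)(s_0)\le\Phi(t)(s_0)-c_1n/K\qquad\text{for all }t\in[n-1,n].$$

The proof is in Appendix A. Informally, a typical probe keeps $O(K/m)$ tilts, so the nearest one often misses the ideal value of $z$ by order $m/K$. The differences $D_k\Phi$ have order $1/m$. The player therefore loses order $1/K$ per unit of time, for a time of order $n$.

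Now fix $J=\lceil4K/c_1\rceil$ and $\zeta=1/(6J)$. Obtain $\mathcal H$ from $\mathcal H_0$ by mixing every action of every probe with the uniform distribution on $MS$, with weight $\zeta$. Then $\mathcal H$ is graph-preserving and meets all assumptions of Section 2. Mixing does not change which actions are optimal. By Lemma 1(b), it changes the values of $\mathcal H_0$ and of each restriction by at most $3\zeta n=n/(2J)$ up to time $n$.

**Lemma 4.** Let $T$ and $V$ belong to $\mathcal H$, and put $\Delta=c_1n/(2K)$. For all vectors $f_1,\dots,f_K$, there is a restriction of $\mathcal H$ with $\widetilde Tf_l=Tf_l$ for every $l$ and
$$\widetilde V(t)(s_0)\le V(t)(s_0)-\Delta\qquad\text{for all }t\in[n-1,n].\tag{7}$$

*Proof.* Keep exactly the actions that Lemma 2 chooses for $f_1,\dots,f_K$. This preserves every $Tf_l$ and leaves at most $70Km^2$ tilts, so Lemma 3 applies.

By (6), both $D_k\Phi$ lie in $[0,1]$. By (5), every probe of $\mathcal H_0$ therefore has a tilt with loss at most $1/J$ at $\Phi(\tau)$. Lemma 1(b) shows that the value of $\mathcal H_0$ is at least $\Phi-n/J$ up to time $n$. After mixing, the gap is at least $c_1n/K-2n/J\ge\Delta$. ∎

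### 4.3 Proof of Theorem 1

Let $m$ be the largest integer with $3m^2\le\lambda t$. Multiplying all rates by $n/t$ turns the time bound $n$ into $t$ and keeps the rates at most $\lambda$. Changing the rate bound only multiplies $T-I$ by a known factor. We may thus work with $\lambda=3$ and $t=n$.

Put $K=\lfloor c_1n/(5\varepsilon)\rfloor$. For $\varepsilon\le c_1/5$, we have $K\ge n$, $\Delta\ge2.5\,\varepsilon$ and $K=\Omega(\lambda t/\varepsilon)$. We show that $K$ sweeps are not enough.

*Algorithms that never err.* Suppose that a run on $\mathcal H$ stops after at most $K$ sweeps. By Lemma 4, the same run occurs on a restriction whose value is lower by more than $2\varepsilon$. Its output is wrong for one of the two pMA. This proves item 2.

*Bounded error.* Let $\mathcal F$ be the finite set of restrictions of $\mathcal H$ that satisfy (7), and let $q=4|\mathcal F|$. Consider pMA made of $q$ disjoint components. A new initial state leads, with rate 3, to a probabilistic state in which the player selects the component to start. We compare two random instances.

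- In instance 0, the components are independent and uniform in $\mathcal F$.
- In instance 1, one uniformly chosen component is then replaced by $\mathcal H$.

If $V_l$ is the value at the start of component $l$, the lifted value is
$$\int_0^n3e^{-3u}\max_lV_l(n-u)\,du.$$
A restriction never has a larger value than $\mathcal H$. So all outcomes of instance 1 have the same value. By (7), every outcome of instance 0 has a value that is lower by at least $(1-e^{-3})\Delta>2\varepsilon$.

Fix the random choices of an algorithm that makes at most $K$ sweeps. A transcript $\omega$ of answers then determines the queries. The answer at the new initial state depends only on the query. The answer on a component depends only on that component and its part of the query.

Let $\pi_l(\omega)$ be the fraction of $\mathcal F$ that is consistent with $\omega$ on component $l$. Let $I_l(\omega)\in\{0,1\}$ indicate whether $\mathcal H$ is consistent there. By Lemma 4, $I_l=1$ implies $\pi_l\ge1/|\mathcal F|$. Put $Z_l=I_l/\pi_l$, with $0/0=0$. The laws of the transcript in the two instances are
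$$\mathbb P_0(\omega)=\prod_l\pi_l(\omega),\qquad \mathbb P_1(\omega)=\mathbb P_0(\omega)\cdot\frac1q\sum_lZ_l(\omega).$$

The measure $Z_l\mathbb P_0$ is the law of the transcript when component $l$ is replaced by $\mathcal H$, so $\mathbb E_0Z_l=1$. Replacing two components gives $\mathbb E_0Z_kZ_l=1$ for $k\ne l$. Also $\mathbb E_0Z_l^2\le|\mathcal F|$, since $Z_l\le|\mathcal F|$. Hence
$$\mathbb E_0\Big(\frac1q\sum_lZ_l-1\Big)^2\le\frac{|\mathcal F|}q=\frac14 .$$
The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is thus at most $1/4$, for every fixing of the random choices. A correct algorithm would distinguish the instances with advantage at least $1/3$. This proves item 1.

*The min–max game.* Mix the actions that select a component with the uniform distribution too, with a weight small enough to keep the gap above $2\varepsilon$. The argument for item 1 is unaffected. In each state, the distributions $\nu_{\alpha,x}$ of the actions $\alpha$ at $x\in\{0,1\}$ now have a common support. Moreover,
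$$\max_\alpha\min_x\langle\nu_{\alpha,x},f\rangle=\min_\chi\max_\alpha\langle\nu_{\alpha,\chi(\alpha)},f\rangle,$$
where $\chi$ ranges over all maps from actions to $\{0,1\}$.

Label the vertices of a sufficiently high-dimensional cube by the actions $\alpha$, using each at least once. Give the player one action for each $\chi$, whose distribution interpolates the $\nu_{\alpha,\chi(\alpha)}$ multi-affinely over the cube. The new pMA is graph-preserving, and its min–max operator is the old max–min operator. This proves item 3. ∎

Item 2 also covers implicit steps. For $a>0$, the equation $u=f+a(Tu-u)$ has a unique solution, which is certified by the single value $Tu$. By Lemma 4, the bound remains true if solving such a discounted game counts as one sweep.

## 5 Attaining the bound

Theorem 2 is proved in Appendix B. The proof compares one step of (3) with running (2) for a random time of mean $h/\lambda$ and variance $O(h^3/\lambda^2)$. The timing errors of different steps largely cancel, and $V$ becomes less sensitive to them as time grows.

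The theorem applies in particular to each single valuation. The scheme of [1] can therefore take both its bounds from $\mathcal M_1^\delta$, with margin $0.53\,\lambda\delta$ on either side. For $\lambda t=100$, a total margin of $10^{-4}$ then costs $1.06\cdot10^6$ steps instead of about $5\cdot10^7$.

### 5.1 Higher Taylor orders

A better approximation of the exponential gives a larger worst-case error, because it slows the automaton down systematically.

**Proposition 1.** Let $2\le N\le\infty$, $\lambda\delta\le1/2$ and $t/\delta\in\mathbb N$, with $\lambda t$ above a suitable absolute constant. Over all MA with exit rates at most $\lambda$, the worst-case error of $\mathcal M_N^\delta$ for maximal or minimal time-bounded reachability is $\Theta(\min\{1,\lambda\delta\sqrt{\lambda t}\})$.

*Proof.* Rescale time so that $\lambda=1$ and $\delta=h$. For $0\le y\le1/2$, the alternating series gives
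$$y-\tfrac12y^2\le\varphi_N(y)\le y-\tfrac5{12}y^2.$$
So $\mathcal M_N^\delta$ is the first-order model of an MA in which the rates of each state are multiplied by a factor in $[1-h/2,1]$. Since $V'\ge0$, Lemma 1(b) places the value of that MA between $V((1-h/2)t)$ and $V(t)$. By Lemma 6 in Appendix B and Theorem 2, the error is at most $h\sqrt t/2+0.53h$.

For the lower bound, take a chain of $l=\lceil t\rceil$ transitions of rate 1. Its value is $F_l(t)$. Its discretization is the first-order model with step $\varphi_N(h)$. By Theorem 2, the error is at least
$$F_l(t)-F_l(t-5ht/12)-0.53h.$$
If $h\sqrt t\ge3$, the central limit theorem makes the first difference at least $0.39$ for large $t$, so the error exceeds $0.1$. If $h\sqrt t<3$, Stirling's formula gives $p_{l-1}\ge c/\sqrt t$ on $[t-5ht/12,\,t]$. The difference is then at least $ch\sqrt t$, which dominates $0.53h$ for large $t$. ∎

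### 5.2 Time-interval queries

The value for visiting $G$ during $[t_1,t_2]$ is obtained in two phases. First solve (2) for time $t_2-t_1$ with $G$ absorbing. Then continue from the resulting vector for time $t_1$, with the original transitions of $G$. The second phase need not be monotone in time, so Theorem 2 does not apply to it. Graded steps handle both phases.

**Proposition 2.** Let $V'=\lambda(TV-V)$ with any $V(0)\in[0,1]^{MS}$, and let $0<\varepsilon\le1$. Then $V(t)$ can be computed to within $\varepsilon$ with $O(\lambda t/\varepsilon)$ sweeps. Hence an interval query needs $O(\lambda t_2/\varepsilon)$ sweeps.

The proof is in Appendix B.

## 6 Conclusion

For adversarial lifted games, the first-order model of [1] is optimal among sweep algorithms up to a constant factor. The available saving of order $\lambda t$ comes from a sharper error bound alone. Uniformization, adaptive steps and randomization cannot improve the worst case further within this model.

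*Future work.* Our instances for bounded-error algorithms are exponentially large, and we do not know whether polynomial size suffices. The lower bound also uses the opposite objectives of player and nature. It says nothing about the max–max and min–min games.

## A The cost of missing tilts

The *window* of a probe $s=(i,j)$ is $I_s=[i,i+2m]$. All windows lie in $[0,n-1]$. We first describe the loss-free solution on them.

**Lemma 5.** For large $m$, every probe $s=(i,j)$ and every $\tau\in I_s$ satisfy the following.

(a) $\Phi(\tau)(s)\ge1/12$, and $\Phi(\tau)(u)\le1/1024$ whenever $\mathrm{buy}(u)$ is an action of $s$.

(b) $c/m\le D_k\Phi(\tau)(s)\le C/m$ and $|D_k\Phi'(\tau)(s)|\le C/m^2$ for $k=1,2$.

(c) The ratio $r=D_2\Phi/(D_1\Phi+D_2\Phi)$ at $s$ satisfies $r(i)-r(i+2m)\ge c$.

(d) $e^{(t-\tau)A}(s_0,s)\ge c/m^2$ for all $t\in[n-1,n]$.

*Proof.* By Stirling's formula, $p_l(u)=\Theta(1/m)$ whenever $u=\Theta(n)$ and $|l-u|=O(m)$. By the central limit theorem, $F_j(\tau)\ge F_i(\tau)\ge F_i(i)=1/2-o(1)$. Also $\rho^{i+j}\ge\rho^n=e^{-1}-o(1)$.

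The first claim of (a) follows since $1/(4e)>1/12$. For $u=(i',j')$, Chebyshev's inequality gives $F_{i'}(\tau)\le n/(32m)^2$, which is the second claim. Part (b) follows from these estimates, (6) and (1).

For (c), the quotient $D_2\Phi/D_1\Phi$ equals $\tau^{-(i-j)}F_i/F_j$ times a factor independent of $\tau$. Across the window, the power of $\tau$ shrinks by a factor
$$(1+2m/i)^{i-j}\ge(1+4/m)^m\ge5,$$
while $F_i/F_j$ stays in $[0.4,1]$. So the quotient at least halves. It lies in $[c,C]$ by (b), which gives (c).

Finally, the entry in (d) equals $\rho^{2n-i-j}p_{n-i}(t-\tau)p_{n-j}(t-\tau)$. ∎

**Proof of Lemma 3.** Let $L_s$ be the least loss among the remaining actions of $s$. Put $\eta=\kappa/K$, where $\kappa\le1/48$ is a small absolute constant fixed below. Let $W$ solve
$$W'=AW-b,\qquad W(0)=1_G,$$
where $b(\tau)(s)=\min\{\eta,L_s(W(\tau))\}$ if $s\in B$ and $\tau\in I_s$, and $b(\tau)(s)=0$ otherwise. The right-hand side is Lipschitz in $W$ and piecewise constant in $\tau$, so $W$ is well-defined.

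By (4), $W$ is a supersolution for the restriction, and hence $\widetilde V\le W$. It suffices to bound from below
$$E(\tau)=\Phi(\tau)-W(\tau)=\int_0^\tau e^{(\tau-u)A}b(u)\,du.\tag{8}$$
Since $K\ge n$, we have $0\le E\le\eta n\le\kappa$ on $[0,n]$. Also $E$ and $W$ vanish at $\bot$.

The main task is to show that the losses cannot hold the ideal tilt near one of the remaining values.

*Step 1: regularity of $E$.* Extend $b$ by zero to $\mathbb Z^2$. On $\mathbb Z^2$ put $D_k=\rho S_k-I$, where $S_1f(i,j)=f(i-1,j)$ and $S_2f(i,j)=f(i,j-1)$. Formula (8) then defines a function on $\mathbb Z^2$ that vanishes where $i\le0$ or $j\le0$. It therefore solves the original equation on the grid and agrees with $E$ there.

The operators $D_1,D_2$ commute, and $D_ke^{uD_k}=\sum_lp_l'(u)(\rho S_k)^l$. By (1), for $\tau\le n$,
$$\|D_kE(\tau)\|\le\eta\int_0^nu^{-1/2}\,du\le\frac{2\kappa}m.\tag{9}$$

We also need a bound on the time derivative, which we obtain in $\ell^2(\mathbb Z^2)$. As $\rho S_k$ is a normal contraction,
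$$\langle D_kf,f\rangle\le-\tfrac12\|D_kf\|_2^2,\qquad\|D_k^*f\|_2=\|D_kf\|_2.$$
The curve $Y=D_kE$ satisfies $Y'=D_1Y+D_2Y+D_kb$ and $Y(0)=0$. With $\mathcal D=\|D_1Y\|_2^2+\|D_2Y\|_2^2$, we get
$$\tfrac12\big(\|Y\|_2^2\big)'\le-\tfrac12\mathcal D+\|b\|_2\|D_kY\|_2\le-\tfrac14\mathcal D+\|b\|_2^2 .$$
Thus $\int_0^n\mathcal D\le4\int_0^n\|b\|_2^2$. Since $\|Y'\|_2^2\le3(\mathcal D+4\|b\|_2^2)$ and $\eta\le m^{-2}$,
$$\int_0^n\|D_kE'\|_2^2\le24\int_0^n\|b\|_2^2\le48m|B|\eta^2\le\frac{48|B|}{m^3}.\tag{10}$$

Call a probe $s$ *good* if it keeps at most $CK/m$ tilts and
$$\sum_{k=1,2}\int_{I_s}|D_kE'(\tau)(s)|^2\,d\tau\le C/m^3.$$
By the hypothesis of the lemma, (10) and Markov's inequality, a suitable $C$ makes at least half of the probes good.

*Step 2: a good probe incurs losses for a time of order $m$.* Fix a good probe $s=(i,j)$. On $I_s$ put
$$g_k(\tau)=D_kW(\tau)(s),\qquad\tilde r=\frac{g_2}{g_1+g_2}.$$
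For small $\kappa$, Lemma 5(b) and (9) give $c/m\le g_k\le C/m$ and $|\tilde r-r|\le C\kappa$. By Lemma 5(c), for small $\kappa$ we then have $\tilde r(i)-\tilde r(i+2m)\ge c_2$ with an absolute constant $c_2>0$.

Moreover, $|\tilde r'|\le(|g_1'|+|g_2'|)/(g_1+g_2)$. Lemma 5(b) and goodness therefore give
$$\int_{I_s}|\tilde r'|^2\le C/m.$$

Let $\gamma=c_3m/K$. Choose $c_3$ so small that the $\gamma$-neighbourhoods of the remaining tilt values have total length at most $c_2/2$. Let $I'\subseteq I_s$ be the set of times at which $\tilde r$ lies outside these neighbourhoods. By the intermediate value theorem, $\tilde r(I')$ has measure at least $c_2/2$. As $\tilde r$ is Lipschitz,
$$c_2/2\le\int_{I'}|\tilde r'|\le\sqrt{C|I'|/m},$$
and so $|I'|\ge cm$.

At times in $I'$, we have $W(s)\ge1/12-\kappa\ge1/16$ and $W\le\Phi$. By (5) and Lemma 5(a), the losses of the remaining actions are bounded as follows.

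- A tilt loses $(g_1+g_2)|\tilde r-z|\ge c/K$.
- A sell action loses at least $\frac1n\big(\frac1{16}-\frac1{32}\big)$.
- A buy action loses at least $\frac1n\big(\frac1{512}-\frac1{1024}\big)$.

Since $K\ge n$, all three are at least $c_4/K$. None of the constants in this step depends on $\kappa$ once $\kappa$ is small. We may therefore also require $\kappa\le c_4$, and then $b(\tau)(s)=\eta$ throughout $I'$.

*Step 3: adding the losses.* All terms in (8) are nonnegative. By Lemma 5(d), for $t\in[n-1,n]$,
$$E(t)(s_0)\ge\frac{|B|}2\cdot\frac c{m^2}\cdot cm\cdot\frac\kappa K\ge\frac{c_1n}K.\qquad∎$$

## B Error of the first-order model

Rescale time so that $\lambda=1$.

**Lemma 6.** If $V'=TV-V$ and $V(0)\in[0,1]^{MS}$, then for all $a,b\ge0$,
$$\|V(b)-V(a)\|\le\min\{|b-a|,\ |\sqrt b-\sqrt a|\}.$$

*Proof.* The solution stays in $[0,1]^{MS}$, so $\|V'\|\le1$. This gives the first bound.

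For $u\in[0,1]$, apply Lemma 1(a) to $f=V(bu)$ and $g=V(au)$ to obtain matrices $P(u)$. Consider the linear equation
$$Z'=y(P(u)-I)Z,\qquad Z(0)=V(0).$$
The curve $V(bu)$ is a subsolution of it for $y=b$, and $V(au)$ is a supersolution for $y=a$.

Its solution at $u=1$ is $\sum_lp_l(y)z_l$, where $z_l$ is the average of $P(u_l)\cdots P(u_1)V(0)$ over $0\le u_1\le\dots\le u_l\le1$. The vectors $z_l$ lie in $[0,1]^{MS}$ and do not depend on $y$. By (1),
$$V(b)-V(a)\le\tfrac12\sum_l|p_l(b)-p_l(a)|\le|\sqrt b-\sqrt a|.$$
Exchanging $a$ and $b$ completes the proof. ∎

For $0<h\le1/2$, let $\mu=-\ln(1-h)\le3h/2$. Let $X=\min\{\xi,\mu\}$, where $\xi$ is exponential with mean 1. Direct integration gives
$$\mathbb EX=h,\qquad\sigma^2:=\operatorname{Var}X=2h-h^2-2(1-h)\mu=\sum_{k\ge3}\frac{2h^k}{k(k-1)}.$$
The series shows that $\sigma^2/h^3$ is increasing. Its value at $h=1/2$ is $6-8\ln2$, so $\sigma^2\le0.455\,h^3$.

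**Lemma 7.** If $Y$ is a subsolution on $[\tau-\mu,\tau]$, then for every vector $U$,
$$\max(Y(\tau)-T_hU)\le\mathbb E\max(Y(\tau-X)-U).$$
If $Y$ is a supersolution, the same holds with both differences reversed.

*Proof.* For a subsolution, variation of constants gives
$$Y(\tau)\le e^{-\mu}Y(\tau-\mu)+\int_0^\mu e^{-u}\,TY(\tau-u)\,du.$$
Subtract $T_hU=e^{-\mu}U+\int_0^\mu e^{-u}\,TU\,du$ and apply Lemma 1(a). The other case is symmetric. ∎

**Proof of Theorem 2.** Write $t=Kh$, and let $X_1,\dots,X_K$ be independent copies of $X$. Below we extend $V$ to negative times in two ways, both 1-Lipschitz. By Lemma 6, either extension has Lipschitz constant at most $\beta_l$ on $[(K-l-\frac12)h,\infty)$, where
$$\beta_l=\frac1{2\sqrt{(K-l-\frac12)h}}\quad(1\le l<K),\qquad\beta_K=1.$$

*Bounding $V-U_K$.* Put $V(\tau)=1_G$ for $\tau<0$. This gives a subsolution on $\mathbb R$, because $T1_G\ge1_G$. Define
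$$\Sigma_l=\sum_{k\le l}(h-X_k),\qquad M_l=\max_{0\le k\le l}\Sigma_k,\qquad\tau_l=(K-l)h+\Sigma_l-M_l.$$
Then $\tau_0=t$, $\tau_K\le0$ and $\tau_l=\tau_{l-1}-X_l-(M_l-M_{l-1})$. The last term is nonzero only if $\tau_l=(K-l)h$. Lemma 7 and the Lipschitz bound give
$$\mathbb E\max(V(\tau_{l-1})-U_{K-l+1})\le\mathbb E\max(V(\tau_l)-U_{K-l})+\beta_l\,\mathbb E(M_l-M_{l-1}).$$
Since $V(\tau_K)=U_0$, summing over $l$ yields
$$\max(V(t)-U_K)\le\sum_{l=1}^K\beta_l\,\mathbb E(M_l-M_{l-1}).\tag{11}$$

*Bounding $U_K-V$.* Now put $V(\tau)=1_G+\tau$ for $\tau<0$. This gives a supersolution, because $T$ commutes with adding constants and $T1_G-1_G\le1$. Use
$$\Sigma_l=\sum_{k\le l}(X_k-h),\qquad M_l=\max_{0\le k\le l}\Sigma_k,\qquad\tau_l=(K-l)h-\Sigma_l+M_l.$$
Then $\tau_l\ge(K-l)h$ and $\tau_l=\tau_{l-1}-X_l+(M_l-M_{l-1})$. Since $X_l\le3h/2$, we also have $\tau_{l-1}-X_l\ge(K-l-\frac12)h$, so the constant $\beta_l$ applies again. Finally, $V(\tau_K)\ge U_0$. The same summation bounds $\max(U_K-V(t))$ by the right-hand side of (11), taken for this walk.

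*The sum.* Kac's formula [15] states that a random walk with independent, identically distributed, integrable increments satisfies $\mathbb E(M_l-M_{l-1})=\mathbb E[\Sigma_l^+]/l$. Both of our walks have mean zero and step variance $\sigma^2$, so this is at most $\sigma/(2\sqrt l)$. With $a=K-\frac12$, we obtain
$$\|V(t)-U_K\|\le\frac\sigma{4\sqrt h}\left(\sum_{l=1}^{K-1}\frac1{\sqrt{l(a-l)}}+\frac{2\sqrt h}{\sqrt K}\right).$$
The function $y\mapsto1/\sqrt{y(a-y)}$ is convex and has integral $\pi$ over $(0,a)$. The sum is at most its integral over $(\frac12,a)$. The last term is at most $\sqrt{2/K}$, and hence at most its integral over $(0,\frac12)$. The error is therefore at most $\pi\sigma/(4\sqrt h)\le0.53\,h$. ∎

**Proof of Proposition 2.** Let $a=kh$ with $h\le1/2$. Apply Lemma 7 $k$ times, starting from time $2a$. All times that occur are at least $2a-k\mu>0$. Together with Lemma 6, this gives
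$$\|V(2a)-T_h^kV(a)\|\le\mathbb E\Big\|V\Big(2a-\sum_{l\le k}X_l\Big)-V(a)\Big\|\le\frac{\sigma\sqrt k}{\sqrt a}\le h.$$

Put $a_l=2^{-l}t$, and let $q\ge0$ be least with $a_q\le\varepsilon/6$. Use $V(0)$ as the approximation of $V(a_q)$, with error at most $\varepsilon/6$. For $l=q,\dots,1$, cross $[a_l,2a_l]$ in $\lceil3\cdot2^{-l/2}t/\varepsilon\rceil$ equal steps. These steps have size at most $2^{-l/2}\varepsilon/3$.

Every $T_h$ is nonexpansive, so the errors add up to at most
$$\frac\varepsilon6+\frac\varepsilon3\sum_{l\ge1}2^{-l/2}<\varepsilon.$$
The number of sweeps is at most $8t/\varepsilon+q=O(t/\varepsilon)$. For an interval query, run both phases with precision $\varepsilon/2$. Their errors add by Lemma 1(b). ∎
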